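# Scalarized Chain Rules for Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

Chain rules are proved for compositions $F\circ f$ in which derivatives of the components $f_i$ are replaced by derivatives of the combinations $\sum\lambda_if_i$. For nondecreasing $F$ and the Clarke tangent cone, such a rule holds in every locally convex space under hypotheses weaker than those of Ward's chain rule. It implies Ward's estimate, and it is an equality when $F$ is strictly differentiable with positive gradient. In Asplund spaces there is a version for limiting subgradients, with limits taken in $\lambda$ as well. Apart from semicontinuity assumptions and a condition on the singular subgradients of $F$, it needs only an error bound of modulus $o(\sqrt{s\log\log(1/s)})$ for the epigraphs of the $f_i$. If $f$ itself has such a modulus of continuity, $F$ need not be monotone. For norm limits of subgradients, an example in $c_0$ shows that $o$ cannot be replaced by $O$.

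## 1. Introduction

Let $E$ be a real, locally convex, Hausdorff space, and let $f=(f_1,\dots,f_n)$ with $f_i:E\to\mathbb R\cup\{+\infty\}$. Let $F:\mathbb R^n\to\bar{\mathbb R}$, and put $F(f(x))=+\infty$ if some $f_i(x)=+\infty$. Extending the calculus of Rockafellar [10], Ward [14] developed a method for estimating derivatives of $F\circ f$. His result for the Clarke tangent cone [14, Theorem 4.10] has the following setting, in which $w_0:=f(x_0)$.

**(H)** Each $f_i$ is finite and lower semicontinuous (l.s.c.) at $x_0$. The function $F$ is finite at $w_0$, and is l.s.c. and isotone (nondecreasing) on $\prod_i(f_i(x_0)-\delta,\infty)$ for some $\delta>0$. For each $i$, either $f_i$ is continuous at $x_0$ or $F(w_0+s\mathbf e_i)>F(w_0)$ for all $s>0$.

Ward assumes further that each $f_i^T(x_0;\cdot)$ is proper, that
$$\operatorname{dom}f_1^T(x_0;\cdot)\cap\bigcap_{i\ge2}\operatorname{dom}f_i^{IT}(x_0;\cdot)\ne\varnothing, \tag{1}$$
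and that there are $v\in E$ and $s\in\mathbb R^n$ with
$$s_i\ge f_i^T(x_0;v)\ \text{ for all } i,\qquad s\in\operatorname{dom}F^{IT}(w_0;\cdot). \tag{2}$$
(The notation is recalled below.) He concludes that
$$(F\circ f)^T(x_0;y)\le F^T\big(w_0;f_1^T(x_0;y),\dots,f_n^T(x_0;y)\big), \tag{3}$$
and hence that $\partial^T(F\circ f)(x_0)$ is covered by the sets $\sum\lambda_i\partial^Tf_i(x_0)$ with $\lambda\in\partial^TF(w_0)$.

These estimates ignore cancellation among the $f_i$. For convex data [14, Theorem 2.6] and for Lipschitzian $f$ [11, Theorem 10.49; 8, Chap. 3], one can use instead the smaller sets $\partial(\sum\lambda_if_i)(x_0)$. We call a rule of this kind *scalarized*.

For non-Lipschitzian data, the calculus has developed in two other directions. One weakens (1) in finite-dimensional or Banach spaces [15, 7], as far as a linear error bound known as subtransversality [9, 6, 2], and keeps the separated estimate. The other uses coderivatives of the vector mapping [8], whose usual reduction to scalar subgradients again assumes Lipschitz continuity.

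We prove two scalarized rules for non-Lipschitzian functions.

(i) Under (H) and weakened forms of (1) and (2), Theorem 3.1 bounds $(F\circ f)^T$ by the derivatives of $\sum\lambda_if_i$, with a restriction on directions when some $\lambda_i=0$. It implies (3), can be strictly sharper already in $\mathbb R^2$, and leads to an exact product rule for positive functions.

(ii) In Asplund spaces, for $f_i$ l.s.c. near $x_0$, Theorem 4.5 replaces the linear error bound by one of modulus $o(\sqrt{s\log\log(1/s)})$. If $f$ has this modulus of continuity, isotonicity is dropped too. The formula involves limits in $\lambda$, and a qualification on the singular subgradients of $F$ takes the place of (2).

Section 2 introduces the substitute for (1), and Sections 3 and 4 contain the two rules. Section 5 shows that the modulus in (ii) is optimal for norm limits of subgradients.

We write $\mathcal N(x)$ for the neighborhoods of $x$. The *Clarke tangent cone* $T(C,x)$ consists of those $y$ such that, for each $V\in\mathcal N(0)$, the set $x'+t(y+V)$ meets $C$ for all $x'\in C$ near $x$ and all small $t>0$. It is a closed convex cone [3, 10]. We have $y\in IT(C,x)$ if, for some $V$, all these sets lie in $C$. For $A=T$ or $IT$ and $g$ finite at $x$, put
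$$g^A(x;y):=\inf\{r\mid (y,r)\in A(\operatorname{epi}g,(x,g(x)))\}.$$
The set $\partial^Tg(x)$ consists of the continuous linear minorants of $g^T(x;\cdot)$.

On $\mathbb R^n$, $|\cdot|$ is the $\ell^1$ norm and $|\cdot|_2$ is the Euclidean norm. The symbols $w^+$, $w^-$, $\wedge$, $\vee$ and inequalities are understood componentwise, the $\mathbf e_i$ are the unit vectors, and $\mathbf 1=(1,\dots,1)$. We put $\lambda f:=\sum_{\lambda_i\ne0}\lambda_if_i$. Finally, $x\to_fx_0$ means that $x\to x_0$ and $f(x)\to w_0$.

## 2. The Meet Condition

Hypothesis (H) is in force throughout Sections 2 and 3. Its last clause enters only through the following lemma, whose argument is that of [14, Lemma 4.9].

**Lemma 2.1.** *If $x_\alpha\to x_0$, $w_\alpha-f(x_\alpha)\to0$ and $\limsup F(w_\alpha)\le F(w_0)$, then $x_\alpha\to_fx_0$.*

*Proof.* Otherwise $f_i(x_\alpha)\ge f_i(x_0)+s$ along a subnet, for some $i$ and $s>0$. Then $f_i$ is discontinuous at $x_0$. For each small $\beta>0$ we eventually have $w_\alpha\ge w_0+s\mathbf e_i-\beta\mathbf 1$. Letting $\beta\downarrow0$, isotonicity and lower semicontinuity give $\liminf F(w_\alpha)\ge F(w_0+s\mathbf e_i)>F(w_0)$, a contradiction. ∎

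From now on we suppress the indices of nets, pass to subnets freely, and assert relations only eventually.

Suppose that $g^T(x_0;y)<r$, $x\to x_0$, $g(x)\to g(x_0)$ and $t\downarrow0$. By the definition of $T$, along a subnet there are points
$$x'=x+t(y+o(1))\quad\text{with}\quad g(x')\le g(x)+tr.$$
We call $x'$ a *$g$-move* from $x$ along $y$, of length $t$ and rate $r$.

**Definition 2.2.** The mapping $f$ satisfies the *meet condition* **(M)** at $x_0$ if for all $V\in\mathcal N(0)$ and $\varepsilon>0$ there is $W\in\mathcal N(0)$ with the following property. Whenever $t\downarrow0$, $z\to x_0$, and
$$x^i\in z+tW,\qquad x^i\to x_0,\qquad f_i(x^i)\to f_i(x_0)\qquad(i=1,\dots,n),$$
there are, along a subnet, points $e\to x_0$ with
$$e\in z+tV,\qquad f_i(e)\le f_i(x^i)+\varepsilon t\quad(i=1,\dots,n). \tag{4}$$

We call $e$ a *meet* with center $z$. By lower semicontinuity, $e\to_fx_0$. We may offer finitely many nets $x^i$ for the same $i$ and obtain (4) for all of them, by selecting at each index the point where $f_i$ is least.

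**Proposition 2.3.** (a) *Condition* (1) *implies* (M) *for $f$ and for every subfamily of the $f_i$.*

(b) *Let $E$ be normed and $S_i:=\{(x,w)\mid f_i(x)\le w_i\}$. Then* (M) *holds if, for some $K>0$ and all $\zeta$ near $(x_0,w_0)$,*
$$\operatorname{dist}\Big(\zeta,\bigcap_iS_i\Big)\le K\max_i\operatorname{dist}(\zeta,S_i). \tag{5}$$

*Proof.* (a) We follow the perturbation argument of [10]. Take $v$ in the set (1). There are $s>\max\{0,f_1^T(x_0;v)\}$ and a convex balanced $U\in\mathcal N(0)$ such that, for $i\ge2$,
$$f_i\le f_i(x)+ts\quad\text{on } x+t(v+3U)$$
whenever $(x,f_i(x))$ is near $(x_0,f_i(x_0))$ and $t$ is small.

Given $\varepsilon$ and a convex balanced $V$, choose $\eta>0$ with $\eta s\le\varepsilon$ and $\eta v\in V/3$. Put $W:=\eta U\cap V/3$. Let $e$ be an $f_1$-move from $x^1$ along $v$, of length $\eta t$ and rate $s$. Then $e\in z+tV$, and $e\in x^i+\eta t(v+3U)$ for $i\ge2$. This gives (4). Since $IT\subset T$, the argument applies to any subfamily.

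(b) Let $W$ be the ball of radius $\beta$, and use the maximum norm on $E\times\mathbb R^n$. The point $(z,f_1(x^1),\dots,f_n(x^n))$ is within $\beta t$ of each $S_i$. It is therefore within $2K\beta t$ of some $(e,w)\in\bigcap S_i$. For small $\beta$ this gives (4). ∎

Inequality (5) is the subtransversality condition mentioned in Section 1.

**Definition 2.4.** For $\lambda\in\mathbb R^n_+$, let
$$h_\lambda(y):=(\lambda f)^T(x_0;y)$$
if $y\in\operatorname{cl}\operatorname{dom}f_i^T(x_0;\cdot)$ for every $i$ with $\lambda_i=0$. Otherwise let $h_\lambda(y):=+\infty$.

Thus $\operatorname{epi}h_\lambda$ is a closed convex cone, and $h_\lambda=(\lambda f)^T(x_0;\cdot)$ for $\lambda>0$. Zero multipliers cannot simply be ignored, as one sees from $f(x)=\sqrt{x^+}$ and $F(w)=(w^+)^2$ at $0$.

During a $\lambda f$-move of length $t$, the individual $f_i$ may change by much more than $t$. The next lemma shows that any large increase can be paid for by an additional decrease of $\lambda f$.

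**Lemma 2.5.** *Assume* (M). *Suppose that either*

(a) *$g=\lambda f$ with $\lambda\in\mathbb R^n_+$, and $h_\lambda(y)<r$; or*

(b) *$g=F\circ f$, where $F$ is strictly differentiable at $w_0$ with $\nabla F(w_0)>0$, and $g^T(x_0;y)<r$.*

*Then for each $V\in\mathcal N(0)$ there is $\eta>0$ with the following property. For all nets $x\to_fx_0$ and $t\downarrow0$ there are, along a subnet, points $e\in x+t(y+V)$ with $e\to_fx_0$ and*
$$g(e)-g(x)+\eta\,|(f(e)-f(x))^+|\le tr. \tag{6}$$

*Proof.* Let $I$ be the support of $\lambda$ in case (a), and $\{1,\dots,n\}$ in case (b). Write $g=G\circ f_I$. There are $0<c\le C$ such that, near $f_I(x_0)$,
$$G(w')-G(w)\le C|(w'-w)^+|-c|(w'-w)^-|. \tag{7}$$
Along any net of $g$-moves we have $f_I\to f_I(x_0)$. This follows from lower semicontinuity in case (a) and from Lemma 2.1 in case (b).

Choose $r_1>g^T(x_0;y)$ and $\varepsilon>0$ with $r_1+3Cn\varepsilon<r$. Let $W_2$ correspond to $(V,\varepsilon)$ in (M), and let $W_1\subset W_2$ correspond to $(W_2/2,\varepsilon)$, both being convex and balanced. Choose an integer $N\ge1$ with $y/N\in W_1/2$. Finally choose $b>0$ and, for $i\notin I$, points $y^i\in y+W_1/2$ with $f_i^T(x_0;y^i)<b$.

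Given the nets, put $p_0:=x$. Let $p_{j+1}$ be a $g$-move from $p_j$ along $y$, of length $t/N$ and rate $r_1$. Set
$$\Delta_j:=f_I(p_{j+1})-f_I(p_j),\qquad J:=\max_{j<N}|\Delta_j^-|.$$
We may assume that the maximum is attained at a fixed index $k$. Exchanging $w$ and $w'$ in (7) gives $c|\Delta_j^+|\le CJ+t|r_1|/N$. Hence
$$|(f_I(p_N)-f_I(x))^+|\le (NCJ+t|r_1|)/c. \tag{8}$$

We form a first meet, with center $z:=x+t(k/N)y$. For $i\in I$ we offer $p_k$ and $p_{k+1}$. For $i\notin I$ we offer an $f_i$-move from $x$ along $y^i$, of length $tk/N$ and rate $b$ (or $x$ itself if $k=0$). All these points lie in $z+tW_1$. The meet $q\in z+tW_2/2$ satisfies
$$f_I(q)\le f_I(p_k)\wedge f_I(p_{k+1})+\varepsilon t\mathbf 1,$$
so (7) gives $g(q)\le g(p_k)-cJ+2Cn\varepsilon t$.

Let $q'$ be a $g$-move from $q$ along $y$, of length $t(N-k)/N$ and rate $r_1$. Then $q'\in x+t(y+W_2)$ and
$$g(q')\le g(x)+t(r_1+2Cn\varepsilon)-cJ.$$

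We form a second meet $e\in x+t(y+V)$, with center $x+ty$. For $i\in I$ we offer $q'$ and $p_N$. For $i\notin I$ we offer an $f_i$-move from $x$ along $y^i$, of length $t$ and rate $b$. By (7) and (8),
$$g(e)-g(x)\le t(r_1+3Cn\varepsilon)-cJ,$$
$$|(f(e)-f(x))^+|\le \frac{NC}{c}J+t\Big(\frac{|r_1|}{c}+nb+n\varepsilon\Big).$$
Thus (6) holds for a sufficiently small $\eta$ that does not depend on the nets. ∎

## 3. The Clarke Tangent Cone

Let $\Lambda$ be the set of nonzero $(\lambda,\mu)$ such that $(\lambda,-\mu)$ lies in the polar of $T(\operatorname{epi}F,(w_0,F(w_0)))$. By isotonicity, $\Lambda\subset\mathbb R^{n+1}_+$. Also, $(\lambda,1)\in\Lambda$ if and only if $\lambda\in\partial^TF(w_0)$.

**Theorem 3.1.** *Assume* (H) *and* (M). *Suppose that there are $v\in E$ and $\rho\in\mathbb R$ with*
$$h_\lambda(v)+|\lambda|\le\mu\rho\quad\text{for all }(\lambda,\mu)\in\Lambda. \tag{9}$$
*Then for every $y\in E$,*
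$$(F\circ f)^T(x_0;y)\le\inf\{r\in\mathbb R\mid h_\lambda(y)\le\mu r\ \text{ for all }(\lambda,\mu)\in\Lambda\}. \tag{10}$$

*Proof.* Let $r$ belong to the set in (10). We must show that $(y,r)$ is Clarke tangent to $\operatorname{epi}(F\circ f)$. Since that cone is closed, it suffices to treat $(y+sv,\,r+s(\rho+1))$ for $s>0$. By (9) and the convexity of the cones $\operatorname{epi}h_\lambda$, we may therefore assume that, for some $\gamma>0$,
$$h_\lambda(y)\le\mu r-3\gamma\quad\text{on }\Lambda\cap\Sigma,$$
where $\Sigma$ is the unit simplex of $\mathbb R^{n+1}_+$.

Fix $V\in\mathcal N(0)$, and let $W$ correspond to $(V,\gamma)$ in (M). For each $(\lambda,\mu)\in\Lambda\cap\Sigma$, apply Lemma 2.5(a) with $W$ and $\mu r-2\gamma$ in place of $V$ and $r$, obtaining a number $\eta$. For $\beta<1$ close to $1$, the point $(\lambda,\mu)$ has a relatively open neighborhood in $\Sigma$ on which
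$$0\le\lambda'-\beta\lambda\le\beta\eta\mathbf 1,\qquad\beta(\mu r-2\gamma)\le\mu'r-\gamma.$$
For $(\lambda',\mu')$ in this neighborhood and $d\in\mathbb R^n$, it follows that
$$\lambda\cdot d+\eta|d^+|\le\mu r-2\gamma\quad\Longrightarrow\quad\lambda'\cdot d\le\mu'r-\gamma. \tag{11}$$
Finitely many of these neighborhoods cover the compact set $\Lambda\cap\Sigma$. Let $O$ be their union.

Now take nets $(x,a)\to(x_0,F(w_0))$ in $\operatorname{epi}(F\circ f)$ and $t\downarrow0$. By Lemma 2.1, $x\to_fx_0$. For each member of the cover, Lemma 2.5 supplies a point of $x+t(y+W)$. Let $e\in x+t(y+V)$ be a meet of these points. By (4) and (11),
$$\lambda'\cdot(f(e)-f(x))\le t\mu'r\quad\text{for all }(\lambda',\mu')\in O. \tag{12}$$

We finish with the standard invariance argument. The set $C:=\operatorname{epi}F$ is locally closed at $(w_0,F(w_0))$. Its proximal normals $(\lambda',-\mu')$ at nearby points have $(\lambda',\mu')\ge0$. Their limits at $(w_0,F(w_0))$ are polar to the Clarke tangent cone [11, Theorem 6.28]. By compactness of $\Sigma\setminus O$, every nonzero proximal normal at a sufficiently near point has a positive multiple with $(\lambda',\mu')\in O$.

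Put $\zeta:=(f(x),a)\in C$ and $u:=(f(e)-f(x),tr)$, so that $u\to0$. For $s\in[0,1]$, let $\pi_s$ be a Euclidean nearest point of $C$ to $\zeta+su$. The upper right derivative of $s\mapsto\operatorname{dist}(\zeta+su,C)^2$ is at most $2\langle\zeta+su-\pi_s,u\rangle$, which is nonpositive by (12). Hence $\zeta+u\in C$; that is, $F(f(e))\le a+tr$. Since $V$ and the nets were arbitrary, $(y,r)$ is Clarke tangent. ∎

**Corollary 3.2.** *Under* (H), (1) *and* (2), *Theorem* 3.1 *applies. If the $f_i^T(x_0;\cdot)$ are proper, the right side of* (10) *is at most the right side of* (3).

*Proof.* By Proposition 2.3(a), every subfamily satisfies (M). Taking an $f_i$-move for each $i$ in the support of $\lambda$, and then a meet, we obtain
$$h_\lambda(y)\le\lambda\cdot d\quad\text{whenever } d\in\mathbb R^n\text{ and } d_i\ge f_i^T(x_0;y)\text{ for all }i. \tag{13}$$
Take $v$ and $s$ from (2). Since $IT$ is open and contained in $T$, some $(s+\gamma\mathbf 1,\rho)$ with $\gamma>0$ is Clarke tangent to $\operatorname{epi}F$. By (13), $h_\lambda(v)+\gamma|\lambda|\le\mu\rho$ on $\Lambda$. Thus (9) holds for $(v/\gamma,\rho/\gamma)$.

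Finally, let $d_i:=f_i^T(x_0;y)$ be finite and $F^T(w_0;d)\le r$. Then $h_\lambda(y)\le\lambda\cdot d\le\mu r$ on $\Lambda$. ∎

Ward's subgradient inclusion follows from (3) by convex analysis [14, Theorem 2.7]. So Theorem 3.1 recovers all of [14, Theorem 4.10].

**Corollary 3.3.** *Assume* (H) *and* (M).

(a) *If $F$ is Lipschitzian near $w_0$, then*
$$(F\circ f)^T(x_0;y)\le\sup\{h_\lambda(y)\mid\lambda\in\partial^TF(w_0)\}. \tag{14}$$
*If all these $\lambda$ are positive and the $h_\lambda$ are proper, then $\partial^T(F\circ f)(x_0)$ lies in the weak\* closed convex hull of the sets $\partial^T(\lambda f)(x_0)$.*

(b) *If $F$ is strictly differentiable at $w_0$ and $\lambda:=\nabla F(w_0)>0$, then*
$$(F\circ f)^T(x_0;\cdot)=(\lambda f)^T(x_0;\cdot),\qquad\partial^T(F\circ f)(x_0)=\partial^T(\lambda f)(x_0).$$

*Proof.* (a) Here $\Lambda$ is generated by the compact set $\partial^TF(w_0)\times\{1\}$. Thus (9) holds with $v=0$, and (10) becomes (14). The inclusion follows by comparing support functions.

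(b) One inequality is (14). For the other, let $(F\circ f)^T(x_0;y)<r$, fix $V$, and take $\eta$ from Lemma 2.5(b). For $\beta<1$ close to $1$, the function $w\mapsto\lambda\cdot w-\beta F(w)$ has a strict derivative with components in $(0,\beta\eta)$. Its increments near $w_0$ are therefore at most $\beta\eta|(w'-w)^+|$. So (6) gives
$$\lambda\cdot(f(e)-f(x))\le\beta tr.$$
Every net in $\operatorname{epi}\lambda f$ converging to $(x_0,\lambda\cdot w_0)$ has $x\to_fx_0$. As $V$ is arbitrary and $\beta$ is arbitrarily close to $1$, we get $(\lambda f)^T(x_0;y)\le r$. ∎

**Example 3.4.** Let $f_1,f_2$ be finite, positive and l.s.c. at $x_0$, and assume (M). Part (b) gives the exact product rule
$$\partial^T(f_1f_2)(x_0)=\partial^T\big(f_2(x_0)f_1+f_1(x_0)f_2\big)(x_0).$$
For $f_{1,2}(x)=1+\sqrt{x_1^+}\pm|x_2|$ on $\mathbb R^2$ and $x_0=0$, Ward's hypotheses hold. His estimate is $[0,\infty)\times[-2,2]$, while the formula gives the exact set $[0,\infty)\times\{0\}$.

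*Remark 3.5.* Fix $f$ satisfying (M) and a set $K$ of positive vectors. Consider the Lipschitzian $F$ that satisfy (H) and $\partial^TF(w_0)\subset K$. Then $\sup_{\lambda\in K}h_\lambda$ is the least bound for $(F\circ f)^T(x_0;\cdot)$ valid for all of them, since each $h_\lambda$ is attained by a linear $F$.

## 4. Limiting Subgradients

In this section $E$ is a Banach space, and $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing with
$$\omega(s)=o\big(\sqrt{s\log\log(1/s)}\big)\quad\text{as }s\downarrow0. \tag{15}$$

**Definition 4.1.** Condition $(\mathrm M_\omega)$ holds at $x_0$ if the following is true for all $x,x'$ with $(x,f(x))$ and $(x',f(x'))$ near $(x_0,w_0)$, and all small $s>0$ with $\|x-x'\|\le s$. There is a point $e$ such that
$$\|e-x\|\le\omega(s),\qquad f(e)\le f(x)\wedge f(x')+\omega(s)\mathbf 1.$$
Condition $(\mathrm C_\omega)$ holds at $x_0$ if $f$ is finite near $x_0$ and $|f(x)-f(x')|\le\omega(\|x-x'\|)$ there.

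*Remark 4.2.* (a) Condition (M) implies $(\mathrm M_\omega)$ with linear $\omega$. To see this, let $V$ be the unit ball, $\varepsilon=1$, and $t$ a suitable multiple of $s$.

(b) Suppose that (5) is weakened to $\operatorname{dist}(\zeta,\bigcap S_i)\le\omega(\max_i\operatorname{dist}(\zeta,S_i))$. Taking $\zeta=(x,f(x)\wedge f(x'))$ gives $(\mathrm M_{\omega'})$ with $\omega'(s)=\omega(s)+s$.

(c) Condition $(\mathrm M_{\omega'})$ also holds if all the $f_i$ except $f_1$ have modulus of continuity $\omega$. Take for $e$ whichever of $x,x'$ gives the smaller value of $f_1$.

The chain rule depends on removing a quadratic term in $f$ from a variational inequality. This is elementary if $f$ has modulus $o(\sqrt s)$, since the term is then negligible. Under (15) it may dominate $\|x-x'\|$, and we absorb it by varying the multiplier along a walk.

The tool is a deterministic martingale inequality. Its proof uses a multiplicative capital process, a standard device in game-theoretic probability (cf. Vovk [13]).

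**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. For each $\theta\in(0,1)$ there are a positive integer $m\le\exp\exp(C_0/\theta)$ and functions $a_k:\mathbb R^{k+1}\to[-4\sqrt m,4\sqrt m]$, $0\le k<m$, such that*
$$(u_m-u_0)^2\le\theta m+\sum_{k<m}a_k(u_0,\dots,u_k)(u_{k+1}-u_k) \tag{16}$$
*for every real sequence satisfying $(u_k-u_l)^2\le|k-l|$ for all $k,l$.*

*Proof.* Call $(m,q)$ *admissible* if such functions exist with $q$ in place of $\theta$ in (16). The pair $(1,1)$ is admissible. Put
$$N:=\lceil32/\theta\rceil^2,\qquad\delta:=8e^{-2/\theta}/N.$$
We show that if $(m,q)$ is admissible and $\theta\le q\le1$, then so is $(Nm,q-\delta)$. At most $\lceil1/\delta\rceil$ repetitions then prove the lemma, because $\lceil1/\delta\rceil\log N\le e^{C_0/\theta}$ for a suitable $C_0$.

Let $u_0,\dots,u_{Nm}$ satisfy the hypothesis. Put $z_l:=(u_{lm}-u_0)/\sqrt m$ and $D_l:=z_{l+1}-z_l$, so that $|z_l|\le\sqrt l$ and $|D_l|\le1$. Define
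$$P_0:=1,\qquad P_{l+1}:=P_l\big[(1+D_l/4)^2-q/16\big].$$
The bracket is positive. Since $(1+D_l/4)^2<2$, it is at most $\exp(D_l/2-q/32)$. Hence
$$0<P_l\le\exp(\sqrt l/2-l\theta/32)\le e^{2/\theta},\qquad P_N\le e^{-\sqrt N/2}\le\tfrac12.$$
The weights $v_l:=e^{-2/\theta}P_l$ lie in $(0,1]$. Telescoping gives
$$\sum_{l<N}v_l(8D_l+D_l^2-q)=16e^{-2/\theta}(P_N-1)\le-\delta N.$$
Since $z_N^2=\sum(2z_lD_l+D_l^2)$, it follows that
$$z_N^2\le(q-\delta)N+\sum_{l<N}(2z_l-8v_l)D_l+\sum_{l<N}(1-v_l)(D_l^2-q).$$

Multiply by $m$, and bound each $m(D_l^2-q)$ by applying admissibility to the $l$th block. The result has the form (16) for $(Nm,q-\delta)$. The coefficient of each increment $u_{k+1}-u_k$ depends only on $u_0,\dots,u_k$. Its absolute value is at most $\sqrt m(2\sqrt N+8+4)\le4\sqrt{Nm}$. On histories that violate the hypothesis, define the coefficient to be $0$. ∎

**Lemma 4.4.** *Let $f(\bar x)$ be finite, $\bar\lambda\in\mathbb R^n$ and $\kappa>0$, and let $\psi:E\to\mathbb R$ be Lipschitzian. Assume that either*

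(a) *the $f_i$ are l.s.c. near $\bar x$, $(\mathrm M_\omega)$ holds at $\bar x$, and $\bar\lambda>0$; or*

(b) *$(\mathrm C_\omega)$ holds at $\bar x$.*

*Suppose that, for all $x$ near $\bar x$ with $f(x)$ finite,*
$$\psi(x)-\psi(\bar x)+\bar\lambda\cdot(f(x)-f(\bar x))+\kappa|f(x)-f(\bar x)|_2^2\ge0. \tag{17}$$
*Then for each $\varepsilon>0$ there are triples $(x,f(x),\lambda)$ arbitrarily near $(\bar x,f(\bar x),\bar\lambda)$ such that $x$ locally minimizes $\psi+\lambda f+\varepsilon\|\cdot-x\|$.*

*Proof.* We may assume that $f(\bar x)=0$, $\psi(\bar x)=0$ and $\omega(s)\ge\sqrt s$. Let $L$ be a Lipschitz constant of $\psi$. All assertions below are for sufficiently small $h>0$. Put
$$H:=h^{3/4},\qquad b:=\sup\{\omega(s)^2/s\mid h\le s\le H\}.$$
By (15), $1\le b=o(\log\log(1/h))$.

*Step 1: a set on which $f$ has modulus $\omega$.* In case (b), let $X$ be the closed ball of radius $H$ about $\bar x$. In case (a), let $X$ consist of the points of that ball at which $f$ is finite and
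$$\bar\lambda\cdot f(x)\le h^{1/2}+h^{1/4}|f(x)|.$$
In both cases $\sup_X|f|\to0$ as $h\downarrow0$. In case (a) this follows from lower semicontinuity and $\bar\lambda>0$. We claim that, with $K$ independent of $h$,
$$|f(x)-f(x')|\le K\omega(s)\quad\text{if }x,x'\in X,\ \ \max\{h,\|x-x'\|\}\le s\le H. \tag{18}$$

Only case (a) needs proof. Take $e$ from $(\mathrm M_\omega)$, and put
$$u:=f(x)\wedge f(x')+\omega(s)\mathbf 1,\qquad M:=|f(x)|+|f(x')|.$$
Then $\|e-\bar x\|\le2\omega(s)$ and $f(e)\le u$, and both of these vectors are near $0$. The function $w\mapsto\bar\lambda\cdot w+\kappa|w|_2^2$ is isotone near $0$, so (17) gives
$$0\le2L\omega(s)+\bar\lambda\cdot u+\kappa|u|_2^2.$$
With $c:=\min_i\bar\lambda_i$, the definition of $X$ gives
$$\bar\lambda\cdot u\le h^{1/2}+\tfrac12h^{1/4}M-\tfrac c2|f(x)-f(x')|+|\bar\lambda|\omega(s).$$
Since $h^{1/2}\le\omega(s)$ and $|u|_2\le M+n\omega(s)$, there is a constant $K_1$ with
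$$|f(x)-f(x')|\le K_1\big(\omega(s)+h^{1/4}M+M^2\big).$$

First take $x'=\bar x$ and $s=H$. The last two terms can then be absorbed on the left, so
$$\sup_X|f|\le2K_1\omega(H)\le2K_1\sqrt b\,h^{3/8}.$$
For general $x,x'\in X$ we now have $h^{1/4}M+M^2\le h^{1/2}\le\omega(s)$. This proves (18).

*Step 2: a walk in $X$.* Put
$$\sigma:=K\sqrt{bh},\qquad\theta:=\min\{1/2,\ \varepsilon/(4n\kappa K^2b)\},$$
and take $m$ and $a_k$ from Lemma 4.3. As $1/\theta=o(\log\log(1/h))$, we have $m=h^{-o(1)}$. In particular,
$$mh\le H,\qquad4\kappa\sigma\sqrt m\le h^{1/4},\qquad mLh+2h^{1/4}m\sigma\le h^{1/2}. \tag{19}$$

Start from $p_0:=\bar x$. Given $p_0,\dots,p_k$ with $k<m$, define
$$\lambda_i^k:=\bar\lambda_i+\kappa\sigma\,a_k\big(f_i(p_0)/\sigma,\dots,f_i(p_k)/\sigma\big),\qquad\phi_k:=\psi+\lambda^kf.$$
Then $|\lambda^k_i-\bar\lambda_i|\le h^{1/4}$, so $\lambda^k>0$ in case (a). Call $p$ a *successor* of $p_k$ if $\|p-p_k\|\le h$ and $\phi_k(p)\le\phi_k(p_k)$.

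Every chain of successors stays in $X$. This is clear in case (b). In case (a), suppose that $p_0,\dots,p_k\in X$, and put $\Delta_j:=f(p_{j+1})-f(p_j)$. We have $\lambda^j\cdot\Delta_j\le Lh$ for $j\le k$, and $|\Delta_j|\le\sigma$ for $j<k$ by (18). Hence
$$\bar\lambda\cdot f(p_{k+1})\le\sum_{j\le k}\big(Lh+h^{1/4}|\Delta_j|\big)\le mLh+h^{1/4}\big(2m\sigma+|f(p_{k+1})|\big).$$
By (19), $p_{k+1}\in X$.

*Step 3: the walk must stop.* For as long as possible, choose successors with $\phi_k(p_{k+1})\le\phi_k(p_k)-\varepsilon h/2$. Suppose that $m$ such steps can be made. By (18), each sequence $(f_i(p_k)/\sigma)_k$ satisfies the hypothesis of Lemma 4.3. Multiplying (16) by $\kappa\sigma^2$ and summing over $i$ gives
$$\kappa|f(p_m)|_2^2\le n\kappa\theta m\sigma^2+\sum_{k<m}(\lambda^k-\bar\lambda)\cdot\Delta_k.$$
The left side of (17) at $p_m$ is therefore at most
$$\sum_{k<m}\big(\phi_k(p_{k+1})-\phi_k(p_k)\big)+n\kappa\theta m\sigma^2\le-\frac{\varepsilon mh}2+\frac{\varepsilon mh}4<0,$$
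a contradiction.

So some $p_k$ minimizes $\phi_k$ to within $\varepsilon h/2$ on the closed ball of radius $h$ about $p_k$. Ekeland's principle [4] gives a successor $x$ of $p_k$, with $\|x-p_k\|\le h/2$, that minimizes $\phi_k+\varepsilon\|\cdot-x\|$ on this ball. By Step 2, $x\in X$. Thus $(x,f(x),\lambda^k)\to(\bar x,0,\bar\lambda)$ as $h\downarrow0$. ∎

We now let $E$ be an Asplund space, and let $\tau$ be either the norm or the weak\* topology of its dual. Write $\hat\partial$ for the Fréchet subdifferential.

Consider sequences $x_k^*\in\hat\partial g(x_k)$ with $x_k\to x_0$ and $g(x_k)\to g(x_0)$. Their $\tau$-limits form $\partial_\tau g(x_0)$. The $\tau$-limits of $t_kx_k^*$ with $t_k\downarrow0$ form $\partial_\tau^\infty g(x_0)$. In finite dimensions we omit $\tau$.

Let $S_\tau(\lambda)$ be the set of $\tau$-limits of sequences
$$x_k^*\in\hat\partial(\lambda^kf)(x_k),\qquad x_k\to_fx_0,\qquad\lambda^k\to\lambda.$$
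In case (a) of the theorem below, we require $\lambda^k>0$.

We use two standard facts.

- If $F$ is l.s.c. near $w_0$, then $(\lambda,-1)$ is a limiting normal to $\operatorname{epi}F$ at $(w_0,F(w_0))$ exactly when $\lambda\in\partial F(w_0)$, and $(\lambda,0)$ is one exactly when $\lambda\in\partial^\infty F(w_0)$ [11, Theorem 8.9].
- (Fuzzy sum rule [8, Theorem 2.33].) Let $g$ be l.s.c. near $x$, let $\chi$ be $L$-Lipschitzian, and let $g+\chi$ have a finite local minimum at $x$. For each $\varepsilon>0$ there is $u^*\in\hat\partial g(u)$ with $\|u^*\|\le L+\varepsilon$ and $(u,g(u))$ within $\varepsilon$ of $(x,g(x))$.

**Theorem 4.5.** *Let $E$ be an Asplund space and let $\omega$ satisfy* (15). *Assume that either*

(a) (H) *and $(\mathrm M_\omega)$ hold, and the $f_i$ are l.s.c. near $x_0$; or*

(b) *$(\mathrm C_\omega)$ holds, and $F$ is finite at $w_0$ and l.s.c. near $w_0$.*

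*Suppose that*
$$0\notin S_{\mathrm{norm}}(\lambda)\quad\text{for all }\lambda\in\partial^\infty F(w_0)\setminus\{0\}. \tag{20}$$
*Then, for both choices of $\tau$,*
$$\partial_\tau(F\circ f)(x_0)\subset\bigcup_{\lambda\in\partial F(w_0)}S_\tau(\lambda),\qquad\partial^\infty_\tau(F\circ f)(x_0)\subset\bigcup_{\lambda\in\partial^\infty F(w_0)}S_\tau(\lambda). \tag{21}$$

*Proof.* In case (a), replace $F(w)$ by $F(w\vee(w_0-\frac\delta2\mathbf 1))$. In case (b), set $F=+\infty$ outside a small closed ball about $w_0$. This changes neither $F$ near $w_0$ nor $F\circ f$ near $x_0$. Now $C:=\operatorname{epi}F$ is closed. In case (a), its Euclidean distance function $d_C(w,a)$ is isotone in $w$.

Let $x^*$ be the $\tau$-limit of $t_kx_k^*$, where $x_k^*\in\hat\partial(F\circ f)(x_k)$, $x_k\to x_0$ and $F(f(x_k))\to F(w_0)$. Here $0<t_k\le1$, and either $t_k\equiv1$ or $t_k\to0$. Put $t:=\lim t_k$.

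Fix a large $k$, and put $\varepsilon:=1/k$. The function
$$\ell(x):=F(f(x_k))+\langle x_k^*,x-x_k\rangle-\varepsilon\|x-x_k\|$$
minorizes $F\circ f$ on a closed ball $B$ about $x_k$. We take its radius to be at most $\varepsilon$, and so small that the $f_i$ are l.s.c. and bounded below on $B$. For $\eta>0$ let
$$\phi(x):=d_C(f(x),\ell(x)-\eta)+\eta\sum_if_i(x),$$
with $\phi(x)=+\infty$ if $f(x)$ is not finite. This function is l.s.c. on $B$, by isotonicity in case (a) and by continuity in case (b). Also $\phi(x_k)\le\inf_B\phi+O(\eta)$.

Ekeland's principle gives a minimizer $z$ of $\phi+\varepsilon\|\cdot-z\|$ on $B$, with $\phi(z)\le\phi(x_k)$ and $\|z-x_k\|=O(\eta)$. The number $r:=d_C(f(z),\ell(z)-\eta)$ is $O(\eta)$. It is positive because $\ell\le F\circ f$ on $B$. Fix $\eta\le\varepsilon$ so small that $z\in\operatorname{int}B$, $r\le\varepsilon$ and $|\ell(z)-\ell(x_k)|\le\varepsilon$.

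Let $(w,a)$ be a nearest point of $C$ to $(f(z),\ell(z)-\eta)$, and write
$$(f(z),\ell(z)-\eta)-(w,a)=r(\nu_k,-\mu_k).$$
Then $(\nu_k,-\mu_k)$ is a unit proximal normal to $C$. We have $\mu_k\ge0$, and $\nu_k\ge0$ in case (a). As $k\to\infty$, we have $z\to x_0$, $w-f(z)\to0$ and $F(w)\le a\to F(w_0)$. Lemma 2.1, or continuity in case (b), gives $z\to_fx_0$ and $w\to w_0$. In particular, $(\mathrm M_\omega)$ or $(\mathrm C_\omega)$ holds at $z$ for large $k$.

If $|p|_2=r$, then $|p+d|_2\le r+\langle p/r,d\rangle+|d|_2^2/(2r)$. We apply this to the distance from $(w,a)$, which majorizes $d_C$. Near $z$ we also have $(\ell(x)-\ell(z))^2/(2r)\le\varepsilon\|x-z\|$. The minimality of $z$ therefore yields (17) at $\bar x=z$, with
$$\bar\lambda=\nu_k+\eta\mathbf 1,\qquad\kappa=\frac1{2r},\qquad\psi=-\mu_kx_k^*+3\varepsilon\|\cdot-z\|.$$
Lemma 4.4, followed by the fuzzy sum rule, now gives $u_k^*\in\hat\partial(\lambda^kf)(u_k)$ with
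$$u_k\to_fx_0,\qquad\lambda^k-\nu_k\to0,\qquad\|u_k^*-\mu_kx_k^*\|\le5/k.$$
In case (a) we have $\lambda^k>0$. There, closeness of the values of $\lambda^kf$ in the fuzzy sum rule implies closeness of the values of $f$, by lower semicontinuity.

Put $s_k:=|\nu_k|_2+\mu_k/t_k\ge1$. Along a subsequence,
$$\nu_k/s_k\to\nu,\qquad\mu_k/(t_ks_k)\to\beta,\qquad|\nu|_2+\beta=1.$$
Then $(\nu,-t\beta)$ is a limiting normal to $C$, $\lambda^k/s_k\to\nu$, and $u_k^*/s_k\to\beta x^*$ in $\tau$.

If $\beta=0$, the last convergence is in norm, because $(t_kx_k^*)$ is bounded. This contradicts (20). Hence $\beta>0$ and $x^*\in S_\tau(\nu/\beta)$. Finally, $\nu/\beta$ belongs to $\partial F(w_0)$ if $t=1$, and to $\partial^\infty F(w_0)$ if $t=0$. ∎

*Remark 4.6.* (a) Condition (20) is automatic if $F$ is Lipschitzian near $w_0$.

(b) If $x^*\in\hat\partial(\lambda f)(x)$, then $(x^*,-\lambda)$ is a Fréchet normal at $(x,f(x))$ to the graph of $f$, and also to $\bigcap S_i$ when $\lambda>0$. So $S_\tau(\lambda)$ lies in the corresponding coderivative of [8]. The bound (21) is thus at least as sharp as the coderivative bound, while involving only scalar functions.

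(c) The theorem covers cases in which the separated estimate is false. Let $f_1=\sqrt{|x_2|}$ and $f_2=\sqrt{|x_2-x_1^2|}$ on $\mathbb R^2$. Then $(\mathrm C_\omega)$ holds at $0$, with $\omega(s)$ a multiple of $\sqrt s$. Both sets $\partial^Tf_i(0)$ equal $\{0\}\times\mathbb R$. However, $f_1+f_2\ge|x_1|$, so $(1,0)$ is a subgradient of the sum at $0$.

## 5. Sharpness of the Modulus

The modulus in (15) is, up to a constant, the inverse of the gauge that Taylor [12] found for the variation of Brownian paths. We use his theorem to build a counterexample in the Asplund space $c_0$.

**Theorem 5.1.** *There are $f:c_0\to\mathbb R^2$ and a quadratic polynomial $F$ with the following properties. At $x_0=0$, conditions* (H), (20), *$(\mathrm M_\omega)$ and $(\mathrm C_\omega)$ hold with $\omega(s)=O(\sqrt{s\log\log(1/s)})$. The first inclusion in* (21) *fails for the norm topology.*

*Proof.* Let $\omega_0$ be an increasing concave function that is $C^1$ on $(0,\infty)$, vanishes at $0$, equals $\sqrt{s\log\log(1/s)}$ for small $s>0$, and is affine with positive slope for large $s$. Its inverse $\chi$ is convex and Lipschitzian, with constant $L$, say. Near $0$ it is comparable to $s^2/\log\log(1/s)$, and $\chi(2s)/\chi(s)$ is bounded.

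*Step 1: a tree of paths.* For a continuous path $\gamma:[0,T]\to\mathbb R$ with $\gamma(0)=0$, let
$$\mathcal V(\gamma):=\sup\sum_j\chi(|\gamma(t_{j+1})-\gamma(t_j)|),$$
the supremum being over partitions. Let $\mathcal T$ be the set of such paths, of any duration $T\ge0$, with $\mathcal V(\gamma)<\infty$. We denote concatenation by juxtaposition. Splitting the increments that straddle a junction gives
$$\mathcal V(\gamma)+\mathcal V(\beta)\le\mathcal V(\gamma\beta)\le\mathcal V(\gamma)+\mathcal V(\beta)+L\operatorname{osc}\beta, \tag{22}$$
$$-L\operatorname{osc}\beta\le\mathcal V(\gamma\beta\zeta)-\mathcal V(\gamma\zeta)\le\mathcal V(\beta)+2L\operatorname{osc}\beta. \tag{23}$$

For $\gamma\in\mathcal T$, the variation over $[0,t]$ is continuous in $t$. Left continuity follows from continuity of $\gamma$. Right continuity follows from (22) once the variation over $[t,t+s]$ tends to $0$ with $s$. If it did not, there would be infinitely many disjoint intervals on which the variation exceeds a fixed positive number, contradicting (22).

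Let $\gamma\sqcap\gamma'$ be the longest common initial segment of two paths. Give $\mathcal T$ the tree pseudometric
$$d(\gamma,\gamma'):=\mathcal V(\gamma)+\mathcal V(\gamma')-2\mathcal V(\gamma\sqcap\gamma').$$
Let $g(\gamma)$ be the endpoint of $\gamma$, and put $J(\gamma,\zeta):=\mathcal V(\gamma\zeta)-\mathcal V(\gamma)$.

Let $B$ be a Brownian motion, and let $B^t$ be its restriction to $[0,t]$. Taylor's theorem [12] says that $\mathcal V(B^1)<\infty$ almost surely. By Fernique's theorem, the seminorm $\inf\{a>0\mid\mathcal V(B^1/a)\le1\}$ then has Gaussian tails (see [5, Theorem 2 and Remark 6]). The doubling property of $\chi$ gives $\mathbb E\,\mathcal V(B^1)<\infty$. By (22), $\mathbb E\,\mathcal V(B^t)=O(1+t)$.

Define
$$u(\gamma):=\mathbb E\int_0^\infty e^{-t}J(\gamma,B^t)\,dt.$$
By (22), $u$ is bounded and is least at the path of duration $0$. Put $\kappa:=1+\sup u$.

If $s=d(\gamma,\gamma\beta)$, then $\mathcal V(\beta)\le s\le L\omega_0(s)$ and $\operatorname{osc}\beta\le\omega_0(s)$. So (23) gives
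$$|J(\gamma\beta,\zeta)-J(\gamma,\zeta)|\le2L\omega_0(s).$$
Passing through $\gamma\sqcap\gamma'$, we see that $u$ and $g$ both have modulus $A\omega_0$ on $\mathcal T$, where $A:=2+4L$.

*Step 2: descent.* For $\eta\in\mathbb R$ let $\phi_\eta:=u-\kappa g^2+\eta g$. We claim that for every $\gamma\in\mathcal T$ and $h\in(0,1]$ there is $\gamma'\in\mathcal T$ with
$$d(\gamma,\gamma')=h,\qquad\phi_\eta(\gamma')\le\phi_\eta(\gamma)-h. \tag{24}$$

Let $\sigma$ be the first time $t$ at which $J(\gamma,B^t)=h$. Up to that time $|B|\le\omega_0(h)$. Hence $\sigma$ is integrable, $\mathbb EB(\sigma)=0$ and $\mathbb EB(\sigma)^2=\mathbb E\sigma$. For $\gamma':=\gamma B^\sigma$, the strong Markov property gives
$$u(\gamma)\ge\mathbb E\big[e^{-\sigma}(h+u(\gamma'))\big]\ge h+\mathbb Eu(\gamma')-\kappa\,\mathbb E\sigma.$$
Thus $\mathbb E\phi_\eta(\gamma')\le\phi_\eta(\gamma)-h$, and some realization satisfies (24).

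*Step 3: transfer to $c_0$.* Choose a countable subset of $\mathcal T$ that contains the path of duration $0$ and within which (24) can be satisfied for all rational $\eta$ and $h$. Identify points at distance zero. By Aharoni's theorem [1], every separable metric space has a bi-Lipschitz embedding in $c_0$. We may thus regard this subset as a set $Z\subset c_0$, with the trivial path at $0$ and
$$d(z,z')\le\|z-z'\|\le D\,d(z,z')$$
for some $D\ge1$.

Extend $u$ to $c_0$ by McShane's formula
$$u(x):=\inf_{z\in Z}\big[u(z)+A\omega_0(\|x-z\|)\big],$$
and extend $g$ in the same way. The extensions have modulus $A\omega_0$, and $u$ is still least at $0$. Put $\rho(x):=\operatorname{dist}(x,Z)$ and
$$p:=u+(2A+1)\,\omega_0\circ\rho,\qquad f:=(p-\kappa g^2-g,\ g),\qquad F(w):=w_1+w_2+\kappa w_2^2.$$

Near $0$ the mapping $f$ has modulus $O(\omega_0)$, which gives $(\mathrm C_\omega)$ and $(\mathrm M_\omega)$. Since $g(0)=0$, we have $\nabla F(w_0)=(1,1)$, and (H) and (20) hold. The composition $F\circ f=p$ is least at $0$, so $0\in\partial_{\mathrm{norm}}(F\circ f)(0)$.

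*Step 4: the scalarizations.* For $\lambda$ near $(1,1)$ we have $\lambda f=\lambda_1q$, where
$$q:=p-\kappa g^2+\eta g,\qquad\eta:=\lambda_2/\lambda_1-1.$$
We claim that, for $x$ near $0$ and small $\eta$,
$$\limsup_{x'\to x}\frac{q(x)-q(x')}{\|x-x'\|}\ge\frac1D. \tag{25}$$

Suppose first that $\rho(x)=0$. Given a small rational $h$, choose $z\in Z$ and a rational $\eta'$ such that $\|z-x\|$, $|q(z)-q(x)|$ and $|\eta-\eta'|A\omega_0(h)$ are all at most $h^2$. Then (24) gives $z'\in Z$ with
$$\|z'-x\|\le Dh+h^2,\qquad q(z')\le q(x)-h+2h^2.$$
Letting $h\downarrow0$ proves (25).

Suppose next that $\rho:=\rho(x)>0$. On the ball of radius $s<\rho$ about $x$, both $u$ and $g$ are Lipschitzian with constant $A\omega_0'(\rho-s)$. A step of length $s$ toward an almost nearest point of $Z$ decreases the distance to $Z$ by at least $s-s^2$. So the left side of (25) is at least
$$\omega_0'(\rho)\big(2A+1-A-A(2\kappa|g(x)|+|\eta|)\big).$$
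This is at least $1$ when $x$ is near $0$ and $\eta$ is small.

By (25), every element of $\hat\partial(\lambda f)(x)$ has norm at least $\lambda_1/D$. Therefore $0\notin S_{\mathrm{norm}}((1,1))$, and (21) fails. ∎

## 6. Conclusion

The hypotheses of Ward's chain rule for the Clarke tangent cone already suffice for a scalarized rule, and they can be relaxed to (H), (M) and (9). In Asplund spaces, under the hypotheses of Theorem 4.5, a limiting form of scalarization survives up to the iterated logarithm modulus. Theorem 5.1 shows that this modulus is optimal for norm limits over the class of Asplund spaces. It does not determine the best modulus in finite dimensions or for weak\* limits.

## References

1. I. Aharoni, Every separable metric space is Lipschitz equivalent to a subset of $c_0^+$, *Israel J. Math.* **19** (1974), 284–291.
2. M. Bivas, M. Krastanov, and N. Ribarska, On tangential transversality, arXiv:1810.01809.
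3. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
4. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
5. P. Friz and H. Oberhauser, A generalized Fernique theorem and applications, *Proc. Amer. Math. Soc.* **138** (2010), 3679–3688; arXiv:1004.1923.
6. A. D. Ioffe and J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, *Set-Valued Anal.* **16** (2008), 199–227.
7. A. Jourani and L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.* **48** (1996), 834–848.
8. B. S. Mordukhovich, "Variational Analysis and Generalized Differentiation I," Springer, Berlin, 2006.
9. H. V. Ngai and M. Théra, Metric inequality, subdifferential calculus and applications, *Set-Valued Anal.* **9** (2001), 187–216.
10. R. T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.* **39** (1979), 331–355.
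11. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.
12. S. J. Taylor, Exact asymptotic estimates of Brownian path variation, *Duke Math. J.* **39** (1972), 219–241.
13. V. Vovk, Continuous-time trading and the emergence of probability, *Finance Stoch.* **16** (2012), 561–609.
14. D. Ward, Chain rules for nonsmooth functions, *J. Math. Anal. Appl.* **158** (1991), 519–538.
15. D. E. Ward and J. M. Borwein, Nonsmooth calculus in finite dimensions, *SIAM J. Control Optim.* **25** (1987), 1312–1340.
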